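# Nearly tight evaluation complexity of Gaussian-smoothed convex blackbox optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential smoothing methods replace a blackbox objective $f$ on $\mathbb R^n$ by its Gaussian smoothings $f^\beta$. For a convex subproblem, Audet, Bigeon, Couderc and Kokkolaras give the rate $K^{-1/3}$ after $K$ evaluations, and general stochastic methods give $K^{-1/2}$. This paper determines how far these rates can be improved. For a noiseless, convex and $L$-Lipschitz blackbox, minimizing $f^\beta$ to accuracy $\epsilon$ on a ball of radius $\rho$, with probability $3/4$, takes
$$\min\{nL^2\rho^2/\epsilon^2,\ n^2(1+L\beta/\epsilon)\}$$
evaluations, up to powers of $\Lambda=\ln(L\rho/\epsilon)$. The lower bound covers all randomized algorithms and holds when $\Lambda$ lies between a large constant and a small multiple of $n$. In this range, the optimal high-accuracy rate is therefore $n^2L\beta/K$, without strong convexity. The additional cost of noise is also determined. Finally, if only $f^\beta$ is convex, nearly $\epsilon^{-2}$ noiseless evaluations can be necessary, already in dimension $O(\ln(1/\epsilon))$.

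**Mathematics Subject Classification:** 90C56, 90C25, 90C15, 90C60, 68Q17

## 1 Introduction

This paper studies the number of evaluations needed to solve
$$
\min_{\|x\|\le\rho} f^\beta(x),\qquad f^\beta(x):=\mathbb E_u[f(x+\beta u)],\qquad f(x):=\mathbb E_\xi[F(x,\xi)]. \tag{1}
$$
Here $F$ is a blackbox, $\xi$ is its random input, $u$ is a standard Gaussian vector in $\mathbb R^n$, and $\beta>0$ is the smoothing parameter. The sequential stochastic optimization (SSO) algorithm of Audet, Bigeon, Couderc and Kokkolaras [1] minimizes such smoothings for decreasing values of $\beta$. Problem (1) also arises on its own when a design is subject to Gaussian implementation errors.

### 1.1 Related work

Zeroth-order methods treat (1) as a stochastic program. They build on randomized smoothing [4, 16], and for uniformly Lipschitz convex samples their complexity is of order $nL^2\rho^2/\epsilon^2$ [5, 19]. The matching lower bound [5] comes from the noise $\xi$. Marsden et al. [15] obtain cutting-plane methods for gradient noise that is small in each direction. Rates faster than $K^{-1/2}$ are known under a Bernstein condition, which bounds a variance by an expected excess loss [10]. That condition is an additional hypothesis.

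A second line of work concerns exact evaluations. A convex function $f$ can itself be minimized with $O(n^2\ln(n+1)\ln(L\rho/\epsilon))$ values [18]. Kerger [9] proved a nearly quadratic lower bound for deterministic algorithms. Zhang, Zhang, Qi and Lin [20] proved the bound $n\min\{n,L^2\rho^2/\epsilon^2\}$, up to a logarithm, for randomized algorithms. Their work is the closest to the lower bound below, which uses their random support functions and their posterior mean method. Both lower bounds stop growing at order $n^2$.

### 1.2 Motivation

Theorem 4.11 of [1] states that the ZO-Signum algorithm reaches the expected gap
$$
4\rho^2n^{3/2}L_0(F)\big/\big(\beta K^{1/3}\big)
$$
when $f^\beta$ is convex. There, $L_0(F)$ is a Lipschitz constant of every sample, and $\rho$ bounds the distance from the iterates to a minimizer. Under worst-case noise, the best exponent is $1/2$ by [5]. Two questions remain.

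First, Problem (1) has two sources of randomness. The vector $\xi$ belongs to the blackbox, while $u$ is introduced by the method. The stochastic bounds above charge $\epsilon^{-2}$ for both. Even without $\xi$, the values of $f^\beta$ are integrals that cannot be queried, so the algorithms for exact values do not apply. To the best of my knowledge, the cost of the smoothing itself has not been determined.

Second, Theorem 4.11 assumes that $f^\beta$ is convex, whereas Table 2 of [1] lists the result for convex $f$. The weaker hypothesis matters because convexification is one of the reasons for smoothing. It is natural to ask whether the two hypotheses allow the same rate.

### 1.3 Contributions

Let $\Lambda=\ln(L\rho/\epsilon)$, and let $c,C$ denote positive absolute constants, which may change from line to line. Three results are obtained, each for success probability $3/4$.

- **A lower bound.** If $C\le\Lambda\le cn$, every randomized algorithm needs
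$$c\Lambda^{-2}\min\{nL^2\rho^2/\epsilon^2,\ n^2(1+L\beta/\epsilon)\}$$
evaluations on some noiseless, convex and $L$-Lipschitz blackbox (Theorem 4.8). The term $n^2L\beta/\epsilon$ is the new one. It shows that a smoothed subproblem can be much harder than the original problem.

- **A matching algorithm.** For convex $L$-Lipschitz $f$ and $\Lambda\ge1$, the same expression with $C\Lambda$ in place of $c\Lambda^{-2}$ is sufficient (Theorem 4.3). The reason is that every such smoothing satisfies a Bernstein condition with the dimension-free constant $36L\beta$. Noise of level $\sigma$, as defined in Assumption 1, adds $n^2\sigma^2\rho^2/\epsilon^2$ to both bounds, up to a factor $C\Lambda$.

- **A separation of the two convexity hypotheses.** If only $f^\beta$ is convex, then $(L\beta/\epsilon)^2$ noiseless evaluations are necessary up to logarithmic factors, provided that $\rho\ge\beta$, $\epsilon\le cL\beta$ and $n\ge3\ln(L\beta/\epsilon)$ (Theorem 5.1).

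Section 2 gives the assumptions and the gradient estimator. Section 3 describes the algorithm, and Section 4 proves the upper and lower bounds. Section 5 treats convexified blackboxes, and Section 6 concludes.

## 2 Gaussian smoothing and gradient estimator

The following class of blackboxes is considered, except in Section 5. All norms of vectors are Euclidean.

**Assumption 1.** The function $F$ is measurable, $F(x,\cdot)$ is integrable for every $x$, and:

a. $f$ is convex and $L$-Lipschitz on $\mathbb R^n$;

b. $\operatorname{Var}_\xi(F(x,\xi)-F(y,\xi))\le\sigma^2\|x-y\|^2$ for all $x,y$.

A blackbox is *noiseless* if $F=f$. As in [1], a call evaluates $F$ at two chosen points with one fresh sample $\xi$. It counts as two evaluations. The points may lie anywhere in $\mathbb R^n$, and may depend measurably on earlier answers and on a private random seed.

Let $\mathcal B=\{x:\|x\|\le\rho\}$, let $x^*$ minimize $f^\beta$ on $\mathcal B$, and put $\Delta(x)=f^\beta(x)-f^\beta(x^*)$. An algorithm *solves* (1) on a class if, for every blackbox in that class, it returns $\hat x\in\mathcal B$ with $\mathbb P(\Delta(\hat x)\le\epsilon)\ge3/4$. Let $\mathcal K(\epsilon)$ be the smallest evaluation budget with which (1) can be solved under Assumption 1.

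Three classical Gaussian inequalities are used [11, 17]. For a locally Lipschitz function $\psi$ whose gradient has polynomial growth,
$$
\operatorname{Var}\psi(u)\le\mathbb E\|\nabla\psi(u)\|^2,\qquad
\mathbb E|\psi(u)-\operatorname{med}\psi|\le\sqrt{\pi/2}\;\mathbb E\|\nabla\psi(u)\|. \tag{2}
$$
If $\psi$ is $\ell$-Lipschitz, then $\mathbb P(\psi-\mathbb E\psi\ge t)\le e^{-t^2/(2\ell^2)}$ for $t\geq0$.

The estimator of [1] uses $u$ both as a perturbation and as a direction. It therefore fluctuates even along directions in which $f$ is constant. The two roles are separated here by taking finite differences at a random point, as in [12]. For $z=x+\beta u$, $\delta>0$ and independent samples $\xi^1,\dots,\xi^n$, let
$$
g_j=\frac{F(z+\delta e_j,\xi^j)-F(z,\xi^j)}{\delta},\qquad j=1,\dots,n. \tag{3}
$$

**Lemma 2.1.** *Under Assumption 1, $g=\nabla f(z)+r+\zeta$ almost surely, where for every $v\in\mathbb R^n$*
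$$
\mathbb E\|r\|^2\le n\delta L^2/\beta,\qquad \mathbb E[\zeta\mid u]=0,\qquad \mathbb E[\langle\zeta,v\rangle^2\mid u]\le\sigma^2\|v\|^2 .
$$

*Proof.* The function $f$ is almost surely differentiable at $z$. Put $\zeta=g-\mathbb E[g\mid u]$. Given $u$, its coordinates are independent and centered, with variance at most $\sigma^2$.

The remainder $r_j=(f(z+\delta e_j)-f(z))/\delta-\partial_jf(z)$ lies in $[0,2L]$ by Assumption 1.a. Since $\partial_j^2f^\beta(x)=\beta^{-1}\mathbb E[u_j\partial_jf(x+\beta u)]\le L/\beta$, Taylor's formula gives $\mathbb E r_j\le\delta L/(2\beta)$. Hence $\mathbb E r_j^2\le\delta L^2/\beta$. ∎

## 3 A soft center of gravity algorithm

The center of gravity method [13] discards a halfspace at each iteration. A random gradient may designate the wrong halfspace, so Algorithm 1 only lowers its weight, as exponentially weighted methods do [8]. The weights are built from the concave nondecreasing function
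$$
\chi(s)=1-(1-s)_+^2 .
$$

> **Algorithm 1: Soft center of gravity (SCG)**
>
> 1. **Input:** $\eta,\delta,T$ and the constant $\kappa$ of Lemma 3.1. Set $W^0=1$ on $\mathcal B$.
> 2. **For** $k=0,\dots,T-1$:
>    - Set $x^k=\int_{\mathcal B}y\,W^k(y)\,dy\big/\int_{\mathcal B}W^k(y)\,dy$.
>    - Compute $g^k$ from (3) at $x^k$, with fresh samples.
>    - Set $W^{k+1}(y)=W^k(y)\exp\big(\kappa\chi(\eta\langle g^k,x^k-y\rangle)\big)$.
> 3. **Return** one of $x^0,\dots,x^{T-1}$, chosen uniformly at random.

The next lemma takes the place of Grünbaum's inequality [7]. It uses the standard fact that $\mathbb EZ^4\le C_0(\mathbb EZ^2)^2$ for every real log-concave variable $Z$, with an absolute constant $C_0$ [14].

**Lemma 3.1.** *There is an absolute constant $\kappa\in(0,1]$ such that $\mathbb Ee^{\kappa\chi(Z)}\le1$ for every centered real log-concave variable $Z$. Consequently, Algorithm 1 always satisfies $\int_{\mathcal B}W^T\le\operatorname{vol}(\mathcal B)$.*

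*Proof.* Let $v=\mathbb EZ^2$, which may be assumed positive, and let $Z_-=\max(-Z,0)$. Hölder's inequality gives $\mathbb EZ_-=\frac12\mathbb E|Z|\ge a\sqrt v$, where $a=1/(2\sqrt{C_0})$. With $p=a^2/4$, the Paley–Zygmund inequality gives $\mathbb P(Z_-^2\ge pv)\ge p$. Note also that
$$
\chi(s)\le1,\qquad\chi(s)\le2s-s_-^2,\qquad|\chi(s)|\le2|s|+s^2 .
$$

If $v\ge2/p^2$, then $\chi(Z)\le-2/p$ with probability at least $p$. Thus
$$\mathbb Ee^{\kappa\chi(Z)}\le(1-p)e^\kappa+pe^{-2\kappa/p}.$$
At $\kappa=0$, the right side equals $1$ and has a negative derivative.

If $v<2/p^2$, the inequality $e^y\le1+y+y^2$ for $y\le1$ gives
$$
\mathbb Ee^{\kappa\chi(Z)}\le1-\kappa a^2v+\kappa^2(8+4C_0/p^2)\,v .
$$
A small enough absolute $\kappa$ handles both cases.

Each $W^k$ is log-concave. Let $Y$ have density proportional to $W^k$ on $\mathcal B$. For every fixed value of $g^k$, the variable $\eta\langle g^k,x^k-Y\rangle$ is centered, and it is log-concave because marginals preserve log-concavity. Hence $\int_{\mathcal B}W^{k+1}\le\int_{\mathcal B}W^k$. ∎

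## 4 Complexity analysis

The upper bound is derived first and the lower bound second. The two arguments are independent. Table 1 shows how they are organized.

*Table 1: Dependencies among the results.*

| Bound | Preliminary results | Intermediate result | Main result |
|---|---|---|---|
| Upper | Lemmas 2.1, 3.1, 4.1 | Proposition 4.2 | Theorem 4.3 |
| Lower | Lemmas 4.4, 4.5, 4.6 | Proposition 4.7 | Theorem 4.8 |

### 4.1 Convergence of the SCG algorithm

#### 4.1.1 Bound on the variance

Under the Gaussian measure, a directional derivative of a convex Lipschitz function can fluctuate only if the function has curvature in that direction. The next lemma quantifies this. Its proof uses the classical $L^2$ duality method for variance inequalities; see [2].

**Lemma 4.1.** *Let $h$ be convex and $\ell$-Lipschitz, with bounded derivatives of every positive order. For every $v\in\mathbb R^n$,*
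$$
\operatorname{Var}\langle\nabla h(u),v\rangle\le2\ell\;\mathbb E[v^\top\nabla^2h(u)\,v].
$$

*Proof.* Let $\phi=\langle\nabla h,v\rangle-\mathbb E\langle\nabla h,v\rangle$, and let $\phi=\sum_{k\ge1}\phi_k$ be its Hermite expansion by degree. Define
$$J=\nabla\sum_{k\geq1}\frac{\phi_k}{k}=\int_0^\infty e^{-t}P_t\nabla\phi\,dt,$$
where $P_t$ is the Ornstein–Uhlenbeck semigroup. The second expression shows that $J$ and its derivatives are bounded. The first gives $\langle u,J\rangle-\operatorname{div}J=\phi$ and
$$
\mathbb E\|J\|^2=\sum_k\frac{\mathbb E\phi_k^2}{k}\le\mathbb E\phi^2,\qquad
\mathbb E\|\nabla J\|_F^2=\sum_k\frac{k-1}{k}\,\mathbb E\phi_k^2\le\mathbb E\phi^2 .
$$
Gaussian integration by parts yields $\mathbb E\langle J,\nabla\psi\rangle=\mathbb E[\phi\psi]$ for smooth Lipschitz $\psi$. The choice $\psi=\langle\nabla h,J\rangle$ gives
$$
\mathbb E[J^\top\nabla^2h\,J]=\mathbb E[\phi\langle\nabla h,J\rangle]-\mathbb E[J^\top(\nabla J)\nabla h]\le2\ell\,\mathbb E\phi^2 .
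$$
The choice $\psi=\phi$ gives $\mathbb E\phi^2=\mathbb E[J^\top\nabla^2h\,v]$. Since $\nabla^2h\succeq0$, the Cauchy–Schwarz inequality implies
$$(\mathbb E\phi^2)^2\le2\ell\,\mathbb E\phi^2\cdot\mathbb E[v^\top\nabla^2h\,v].\qquad∎$$

This local inequality is now integrated along a segment. Variance inequalities of a similar kind, for differences of convex potentials on compact convex domains, appear in the stability theory of optimal transport [3].

**Proposition 4.2.** *Under Assumption 1.a, let $x\in\mathcal B$ and $D=f(x+\beta u)-f(x^*+\beta u)$. Then $\mathbb ED=\Delta(x)$ and*
$$
\operatorname{Var}D\le\min\{36L\beta\,\Delta(x),\ 4L^2\beta^2\}.
$$

*Proof.* The second bound follows from (2), because $D$ is $2L\beta$-Lipschitz in $u$.

For the first bound, replace $x^*$ by an arbitrary point $y$. It suffices to prove
$$
\operatorname{Var}D\le36L\beta B,\qquad B:=f^\beta(x)-f^\beta(y)-\langle\nabla f^\beta(y),x-y\rangle ,
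$$
since the optimality of $x^*$ gives $B\le\Delta(x)$ when $y=x^*$. Both sides are continuous under uniform convergence of $f$. Replacing $f$ by $f^\nu$ and letting $\nu\to0$, one may therefore assume that $f$ has bounded derivatives of every positive order.

Let $\varphi(t)=f(y+t(x-y)+\beta u)$ and $\bar\varphi(t)=\mathbb E\varphi(t)$, so that $B=\int_0^1(1-t)\bar\varphi''(t)\,dt$. Write $D=D_1+D_2$ with
$$
D_1=2\int_0^{1/2}\varphi'(t)\,dt,\qquad D_2=\varphi(1)-2\varphi(1/2)+\varphi(0).
$$
Lemma 4.1, with $\ell=L\beta$ and $v=(x-y)/\beta$, gives $\operatorname{Var}\varphi'(t)\le2L\beta\bar\varphi''(t)$. By Jensen's inequality,
$$
\operatorname{Var}D_1\le4L\beta\int_0^{1/2}\bar\varphi''(t)\,dt\le8L\beta B .
$$

The variable $D_2$ is nonnegative and $4L\beta$-Lipschitz in $u$. Its mean is $\int_0^1\min(t,1-t)\bar\varphi''(t)\,dt\le B$. Let $m$ be a median of $D_2$, and apply (2) to $(D_2-m)|D_2-m|$, which has median $0$:
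$$
\operatorname{Var}D_2\le\mathbb E(D_2-m)^2\le4\sqrt{2\pi}\,L\beta\,\mathbb E|D_2-m|\le4\sqrt{2\pi}\,L\beta B .
$$
The last step holds because a median minimizes the mean absolute deviation, so that $\mathbb E|D_2-m|\le\mathbb ED_2$. Adding standard deviations completes the proof, as $\sqrt8+(4\sqrt{2\pi})^{1/2}<6$. ∎

#### 4.1.2 Number of evaluations

Define
$$
\mathcal K_0=\min\left\{\frac{nL^2\rho^2}{\epsilon^2},\ n^2\Big(1+\frac{L\beta}{\epsilon}\Big)\right\},\qquad
\mathcal K_1=\frac{n^2\sigma^2\rho^2}{\epsilon^2}.
$$

**Theorem 4.3.** *Let Assumption 1 hold, let $\Lambda\ge1$, and set, with $1/0=\infty$,*
$$
\eta=\min\Big\{\frac1\epsilon,\ \frac1{72L\beta},\ \frac{\epsilon}{128\sigma^2\rho^2}\Big\},\quad
\tau=\frac{\epsilon}{512L\rho},\quad\delta=\frac{\beta\tau^2}{n},\quad
T=\Big\lceil\frac{16n\ln(1/\tau)}{\kappa\eta\epsilon}\Big\rceil .
$$
*Then Algorithm 1 solves (1) with*
$$2nT\le C\Lambda\, n^2\big(1+L\beta/\epsilon+\sigma^2\rho^2/\epsilon^2\big)$$
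*evaluations. Moreover, $\mathcal K(\epsilon)\le C\Lambda(\mathcal K_0+\mathcal K_1)$.*

*Proof.* Let $\mathcal B'=(1-\tau)x^*+\tau\mathcal B\subset\mathcal B$ and $d_k=\min\{1,\eta\Delta(x^k)\}$. Fix $y\in\mathcal B'$ and condition on the iterations before $k$.

By convexity, $\langle\nabla f(x^k+\beta u),x^k-y\rangle\ge f(x^k+\beta u)-f(y+\beta u)$. Also, $\|y-x^*\|\le2\tau\rho$. With the notation of Lemma 2.1 and Proposition 4.2 at $x=x^k$, it follows that
$$
\langle g^k,x^k-y\rangle\ge V-E,\qquad V=D+\langle\zeta,x^k-y\rangle,\qquad E=2L\tau\rho+2\rho\|r\| .
$$
These two results give $(\mathbb EE^2)^{1/2}\le4L\tau\rho=\epsilon/128$, $\ \mathbb EV=\Delta(x^k)$, and
$$
\eta^2\operatorname{Var}V\le\eta^2\operatorname{Var}D+4\eta^2\sigma^2\rho^2\le\frac{d_k}2+\frac{\eta\epsilon}{32}.
$$
The derivative of $s\mapsto(1-s)_+^2$ is $2$-Lipschitz. Expanding around $\eta\,\mathbb EV$ gives
$$
\mathbb E(1-\eta V)_+^2\le(1-d_k)^2+\eta^2\operatorname{Var}V\le1-\frac{d_k}2+\frac{\eta\epsilon}{32}\le2 .
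$$
By Minkowski's inequality, replacing $V$ by $V-E$ increases the left side by at most $(2\sqrt2+1)\eta\epsilon/128\le\eta\epsilon/32$. After removing the conditioning,
$$
\mathbb E\,\chi(\eta\langle g^k,x^k-y\rangle)\ge\frac{\mathbb Ed_k}2-\frac{\eta\epsilon}{16}. \tag{4}
$$

By Lemma 3.1, the average of $W^T$ over $\mathcal B'$ is at most $\tau^{-n}$. By Jensen's inequality, the average of $\ln W^T$ is at most $n\ln(1/\tau)$. Taking expectations and using (4) yields
$$
\frac1T\sum_{k<T}\mathbb Ed_k\le\frac{\eta\epsilon}8+\frac{2n\ln(1/\tau)}{\kappa T}\le\frac{\eta\epsilon}4 .
$$
Since $\eta\epsilon\le1$, the inequality $\Delta(x^k)>\epsilon$ implies $d_k\ge\eta\epsilon$. Markov's inequality proves the first claim.

The other branch of $\mathcal K_0$ follows from the argument of [19]. The vector
$$\tilde g=u\,\frac{F(x+\beta u,\xi)-F(x-\beta u,\xi)}{2\beta}$$
has mean $\nabla f^\beta(x)$. The function $u\mapsto(f(x+\beta u)-f(x-\beta u))/(2\beta)$ is centered and $L$-Lipschitz, so its fourth moment is at most $CL^4$. The Cauchy–Schwarz inequality and Assumption 1.b then give $\mathbb E\|\tilde g\|^2\le M^2:=C(nL^2+n^2\sigma^2)$.

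After $t$ steps from the origin, averaged projected stochastic gradient descent has expected gap at most $\rho M/\sqrt t$. It thus solves (1) with $t=\lceil16\rho^2M^2/\epsilon^2\rceil$. Using the cheaper of the two algorithms proves the second claim. ∎

### 4.2 Lower bound for arbitrary algorithms

The hard blackbox is built from $N$ random linear functions that share a small hidden shift $\theta$. In [20], the number of pieces is at most of order $n$. Here $N$ grows with $1/\epsilon$, so that the smoothing averages out the individual pieces. An approximate minimizer of $f^\beta$ then reveals the direction of $\theta$, although each value of $f$ says little about it.

Throughout this subsection, $G_1,\dots,G_N$ are independent standard Gaussian vectors in $\mathbb R^n$, $N\ge2$, and
$$
H(x)=\max_{i\le N}\langle G_i,x\rangle .
$$

#### 4.2.1 Bound on the information

The next lemma is the Gaussian counterpart of the posterior mean estimate proved in [20] for truncated Gaussian vectors. The product structure in its first step is also from [20]. The second step replaces their one-step selection inequality by a counting argument.

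**Lemma 4.4.** *Let a deterministic algorithm evaluate $H$ at $K$ adaptively chosen points. Let $\mathcal T$ be the $\sigma$-field generated by the answers and by the smallest maximizing index at each query. Then*
$$
\mathbb E\Big\|\sum_{i\le N}\mathbb E[G_i\mid\mathcal T]\Big\|^2\le16K\ln N .
$$

*Proof.* First, the $G_i$ are conditionally independent given $\mathcal T$. Suppose that this holds before a query $x$, and that the query has value $y$ and index $i$. By Fubini's theorem, the new conditional law is obtained by conditioning each vector separately: on $\langle G_i,x\rangle=y$, on $\langle G_j,x\rangle<y$ for $j<i$, and on $\langle G_j,x\rangle\le y$ for $j>i$. It is again a product law, and the claim follows by induction. Hence, for $i\ne j$,
$$
\mathbb E\big\langle\mathbb E[G_i\mid\mathcal T],\mathbb E[G_j\mid\mathcal T]\big\rangle=\mathbb E\langle G_i,G_j\rangle=0 .
$$
The quantity to be bounded therefore equals $\mathbb E\|\mathbb E[G\mid\mathcal T]\|^2$, where $G=(G_1,\dots,G_N)\in\mathbb R^{nN}$.

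Second, for each sequence $\iota\in\{1,\dots,N\}^K$, consider the auxiliary run in which the $t$-th query $x$ receives the answer $\langle G_{\iota_t},x\rangle$. Let $\mathcal F_\iota$ be generated by these answers, and let $m_\iota=\mathbb E[G\mid\mathcal F_\iota]$. This run makes $K$ adaptive linear measurements of $G$. Orthonormalizing them successively shows two facts:

- Given $\mathcal F_\iota$, the vector $G-m_\iota$ is centered Gaussian with covariance at most the identity.
- $\|m_\iota\|^2$ is a sum of at most $K$ squares, each of a variable that is standard Gaussian given the past. Thus $\mathbb Ee^{\|m_\iota\|^2/4}\le2^{K/2}$.

Let $I$ be the index sequence of the true run, and let $p_\iota=\mathbb P(I=\iota\mid\mathcal F_\iota)$. The two runs coincide on $\{I=\iota\}$. On this event,
$$
\mathbb E[G\mid\mathcal T]=m_\iota+v_\iota,\qquad v_\iota=\mathbb E\big[(G-m_\iota)\mathbf 1_{\{I=\iota\}}\mid\mathcal F_\iota\big]/p_\iota .
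$$
Jensen's inequality for $e^{\langle v_\iota,G-m_\iota\rangle}$, conditionally on $\mathcal F_\iota$ and $\{I=\iota\}$, gives $e^{\|v_\iota\|^2}\le e^{\|v_\iota\|^2/2}/p_\iota$. Therefore $\|v_\iota\|^2\le2\ln(1/p_\iota)$.

Summing over the $N^K$ sequences gives $\mathbb E[1/p_I]\le N^K$ and $\mathbb Ee^{\|m_I\|^2/4}\le N^K2^{K/2}$. By Jensen's inequality, $\mathbb E\|v_I\|^2\le2K\ln N$ and $\mathbb E\|m_I\|^2\le6K\ln N$. The result follows from $\|m_I+v_I\|^2\le2\|m_I\|^2+2\|v_I\|^2$. ∎

The next lemma converts this estimate into a bound for finding the shift. The identity used in its proof is the Gaussian case of the one behind the van Trees inequality [6].

**Lemma 4.5.** *Let $n\ge600$, and let $\theta\sim\mathcal N(0,s^2I)$ be independent of $G$, with $s>0$. Suppose that a randomized algorithm makes $K$ evaluations of $x\mapsto\langle\theta,x\rangle+H(x)$ and returns $w$ with $\|w\|\le1$ and*
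$$
\mathbb P(\langle w,\theta\rangle\ge0.7\|\theta\|)\ge0.74 . \tag{5}
$$
*Then $K\ge n/(400s^2\ln N)$.*

*Proof.* Let $Z=0.7$ on the event in (5), and $Z=-1$ elsewhere. Then $\langle w,\theta\rangle\ge Z\|\theta\|$ and $\mathbb EZ\ge0.258$. Since $\mathbb E\big|\|\theta\|-s\sqrt n\big|\le\sqrt2\,s$,
$$
\mathbb E\langle w,\theta\rangle\ge0.258\,s\sqrt n-\sqrt2\,s\ge s\sqrt n/5 . \tag{6}
$$

The output depends only on the private seed and on the vectors $\theta+G_i$. The centered vector $\theta-s^2\sum_iG_i$ is jointly Gaussian with these vectors and uncorrelated with each of them. It is therefore independent of $w$, and
$$
\mathbb E\langle w,\theta\rangle=s^2\,\mathbb E\Big\langle w,\sum_iG_i\Big\rangle\le4s^2\sqrt{K\ln N}.
$$
For the inequality, condition on $\theta$ and on the seed. The algorithm then evaluates $H$ deterministically, $w$ is $\mathcal T$-measurable, and Lemma 4.4 applies. Comparison with (6) completes the proof. ∎

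#### 4.2.2 Bound on the slope of the random part

For the minimizer to reveal $\theta$, the gradient of $H^\beta$ at the origin must be much smaller than $\theta$.

**Lemma 4.6.** *If $\ln N\le n/13$, the vector $S=\nabla H^\beta(0)$ satisfies $\mathbb ES=0$ and $\mathbb E\|S\|^2\le CnN^{-1/8}$.*

*Proof.* By homogeneity, $S=\mathbb E_u[uH(u)]$. Since $\mathbb E_GH(u)$ is proportional to $\|u\|$, the mean of $S$ is zero.

Let $i(u)$ be the maximizing index in $H(u)$. For almost every $G$,
$$\partial S_k/\partial G_{i,l}=\mathbb E_u[u_ku_l\mathbf 1_{\{i(u)=i\}}].$$
Apply the first inequality of (2) to each $S_k$ as a function of $G$. With an independent copy $u'$ of $u$, and since $\mathbb E\langle u,u'\rangle^4\le9n^2$,
$$
\mathbb E\|S\|^2\le\mathbb E\big[\langle u,u'\rangle^2\mathbf 1_{\{i(u)=i(u')\}}\big]\le3n\,\mathbb P(i(u)=i(u'))^{1/2}.
$$

The cosine of the angle between $u$ and $u'$ exceeds $1/5$ with probability at most $e^{-n/50}\le N^{-1/4}$. Fix $u,u'$ for which it does not. Put $X_i=\langle G_i,u\rangle/\|u\|$, $Y_i=\langle G_i,u'\rangle/\|u'\|$ and $t=\sqrt{1.5\ln N}$.

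If $i(u)=i(u')$, then $\max_iX_i\le t$, or $\max_iY_i\le t$, or $X_i+Y_i\ge2t$ for some $i$. Moreover, $\mathbb P(X_1>t)\ge cN^{-3/4}/t$ and $\operatorname{Var}(X_i+Y_i)\le12/5$. The three events thus have total probability at most
$$
2\exp(-cN^{1/4}/t)+Ne^{-5t^2/6}\le CN^{-1/4}.\qquad∎
$$

#### 4.2.3 The hard blackbox

Assume that $C\le\Lambda\le cn$, with $C$ large enough and $c$ small enough. In particular, $n$ is large. Set
$$
N=\lceil e^{24\Lambda}\rceil,\qquad A=10^5\sqrt{2\ln N},\qquad\bar\epsilon=\frac{5\sqrt n\,\epsilon}{L},
$$
$$
b=\max\left\{\frac{12\bar\epsilon}{\rho},\ \min\Big\{2A,\ \Big(\frac{24A\bar\epsilon}{\beta\sqrt n}\Big)^{1/2}\Big\}\right\},\qquad s=\frac{1.1\,b}{\sqrt n}.
$$
For $\theta\sim\mathcal N(0,s^2I)$ independent of $G$, define the convex function
$$
f(x)=\frac{L}{5\sqrt n}\Big(\langle\theta,x\rangle+H(x)+A\|x\|\Big). \tag{7}
$$

**Proposition 4.7.** *In this setting, the following holds with probability at least $0.99$. The function (7) is $L$-Lipschitz, and every $x\in\mathcal B$ with $\Delta(x)\le\epsilon$ satisfies $-\langle\theta,x\rangle>0.7\|\theta\|\|x\|$.*

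*Proof.* Let $\omega(t)=\mathbb E\|te_1+\beta u\|-\mathbb E\|\beta u\|$ for $t\ge0$. Then
$$
0\le\omega(t)\le\min\{t,\ t^2/(\beta\sqrt n)\}. \tag{8}
$$
Nonnegativity follows from convexity and symmetry. The quadratic bound follows from $\|z+x\|\le\|z\|+(2\langle z,x\rangle+\|x\|^2)/(2\|z\|)$ and $\mathbb E\|u\|^{-1}\le(n-2)^{-1/2}$.

Let $\Gamma=\max_{0\le t\le\rho}(bt-A\omega(t))$, attained at $t^\circ$. The point $t=12\bar\epsilon/b$ lies in $[0,\rho]$. By the definition of $b$, one of the two upper bounds in (8) gives $A\omega(t)\le6\bar\epsilon$. Hence $\Gamma\ge6\bar\epsilon$.

Put $R(x)=H^\beta(x)-H^\beta(0)-\langle S,x\rangle$, which is nonnegative by convexity. Then
$$
\Phi(x):=\frac{5\sqrt n}{L}\big(f^\beta(x)-f^\beta(0)\big)=\langle\theta+S,x\rangle+R(x)+A\omega(\|x\|).
$$
The expected maximum of $N$ standard Gaussian variables is at most $\sqrt{2\ln N}$. Since $\mathbb ES=0$, this gives $\mathbb E_GR(x)\le10^{-5}A\,\omega(\|x\|)$.

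Let $x^\circ=-t^\circ\theta/\|\theta\|$. Each of the following events has probability at least $0.999$.

1. $1.09b\le\|\theta\|\le1.11b$, because $n$ is large.
2. $\max_i\|G_i\|\le2\sqrt n$, because the failure probability is at most $Ne^{-n/2}$.
3. $\|S\|\le0.02b$, because $\mathbb E\|S\|^2\le Cne^{-3\Lambda}$ by Lemma 4.6, while $b\ge60\sqrt n\,e^{-\Lambda}$.
4. $R(x^\circ)\le0.01A\,\omega(t^\circ)$, by Markov's inequality and the independence of $x^\circ$ and $G$.

Suppose that all four hold. The assumption on $\Lambda$ gives $2A\le\sqrt n$ and $b\le\sqrt n$, so $f$ is $L$-Lipschitz. Furthermore,
$$
\Phi(x^\circ)\le-1.07\,bt^\circ+1.01A\,\omega(t^\circ)\le-\Gamma .
$$
If $x\in\mathcal B$ satisfies $-\langle\theta,x\rangle\le0.7\|\theta\|\|x\|$, then
$$
\Phi(x)\ge-0.8\,b\|x\|+A\omega(\|x\|)\ge-0.8\,\Gamma .
$$
Thus $\Phi(x)-\Phi(x^\circ)\ge0.2\,\Gamma>\bar\epsilon$, which implies $\Delta(x)>\epsilon$. ∎

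The main result follows. The noise term in part (ii) is essentially that of [5], and its short proof is included for completeness.

**Theorem 4.8.** *There are absolute constants $c,C>0$ such that the following holds for all $\beta>0$ whenever $C\le\Lambda\le cn$.*

*(i) Every randomized algorithm that solves (1) for all noiseless, convex and $L$-Lipschitz blackboxes has a budget*
$$
K\ge\frac c\Lambda\min\left\{\frac{nL^2\rho^2}{\epsilon^2},\ \frac{n^2}{\Lambda}+\frac{n^2L\beta}{\epsilon\sqrt\Lambda}\right\}.
$$

*(ii) Under Assumption 1, for every $\sigma\ge0$,*
$$
c\,(\Lambda^{-2}\mathcal K_0+\mathcal K_1)\le\mathcal K(\epsilon)\le C\Lambda\,(\mathcal K_0+\mathcal K_1).
$$

*Proof.* (i) Run the algorithm on (7). Put $w=-\hat x/\|\hat x\|$, or $w=0$ if $\hat x=0$. Since $0.99\cdot3/4>0.74$, Proposition 4.7 implies (5). The term $A\|x\|$ is known in advance, so Lemma 4.5 gives $K\ge n^2/(484\,b^2\ln N)$. It remains to note that $\ln N\le25\Lambda$, that $A\le C\sqrt\Lambda$, and that
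$$
\frac1{b^2}=\min\left\{\frac{L^2\rho^2}{3600\,n\epsilon^2},\ \max\Big\{\frac1{4A^2},\ \frac{L\beta}{120A\epsilon}\Big\}\right\}.
$$

(ii) By (i) and Theorem 4.3, it suffices to prove $\mathcal K(\epsilon)\ge c\,\mathcal K_1$ for $\sigma>0$. Take $F(x,\xi)=\langle\theta+\sigma\xi,x\rangle$, where $\xi\sim\mathcal N(0,I)$, $\theta\sim\mathcal N(0,s^2I)$ and now $s=5\epsilon/(\rho\sqrt n)$.

With probability at least $0.99$, one has $4\epsilon/\rho\le\|\theta\|\le L$. Assumption 1 then holds, and $\Delta(\hat x)\le\epsilon$ implies $-\langle\theta,\hat x\rangle\ge0.75\rho\|\theta\|$. Hence $w=-\hat x/\rho$ satisfies (5), and therefore (6).

Let $\xi^t$ be the sample of call $t\le K/2$. As in Lemma 4.5, the vector $\theta-(s^2/\sigma)\sum_t\xi^t$ is independent of $w$. Given $\theta$, the seed and all answers, the conditional mean of $\xi^t$ is its projection onto the span of the two points of call $t$. These projections are martingale differences with second moments at most $2$. Thus $\mathbb E\langle w,\theta\rangle\le s^2\sqrt K/\sigma$. Comparison with (6) gives $K\ge\mathcal K_1/625$. ∎

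### 4.3 Summary of complexity guarantees

Consider the regime $\rho\ge2\beta\sqrt n$ and $\epsilon\le L\beta$, where the ball is larger than a typical perturbation and the accuracy is high. There $\mathcal K_0$ is of order $n^2L\beta/\epsilon$. Table 2 compares the bounds in this regime.

*Table 2: Evaluations needed to minimize $f^\beta$ for a noiseless $L$-Lipschitz blackbox, when $\rho\ge2\beta\sqrt n$ and $\epsilon\le L\beta$. Constants and logarithms are omitted.*

| Result | Assumptions | Evaluations |
|---|---|---|
| ZO-Signum, as stated in [1] | $f^\beta$ convex, bounded iterates | $\le n^{9/2}L^3\rho^6/(\beta\epsilon)^3$ |
| Two-point gradient descent [19] | $f$ convex | $\le nL^2\rho^2/\epsilon^2$ |
| **Theorem 4.3** | $f$ convex, $\Lambda\ge1$ | $\le n^2L\beta/\epsilon$ |
| **Theorem 4.8** | $f$ convex, $C\le\Lambda\le cn$ | $\ge n^2L\beta/\epsilon$ |
| **Theorem 5.1** | $f^\beta$ convex, $\epsilon\le cL\beta$, $n\ge3\ln(L\beta/\epsilon)$ | $\ge L^2\beta^2/\epsilon^2$ |

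In this regime, the ball constraint is not the source of the lower bound. Indeed, $b\le\max\{30,\sqrt{120A}\}\le A/4$, and $\omega(t)\ge t-\beta\sqrt n$. On the event of Proposition 4.7,
$$\Phi(x)\ge-1.13\,b\|x\|+A\|x\|/2>0\qquad\text{whenever }\|x\|\ge2\beta\sqrt n .$$
Since $\min\Phi\le-6\bar\epsilon$, all $\epsilon$-minimizers over $\mathbb R^n$ lie inside $\mathcal B$. Theorem 4.8(i) therefore also applies to the unconstrained subproblems of [1], and its instances satisfy the Lipschitz assumption made there. By Markov's inequality, it also applies to any algorithm whose expected gap is at most $\epsilon/4$.

## 5 Blackboxes convexified by smoothing

Proposition 4.2 uses the convexity of $f$ itself. The following example shows that the convexity of $f^\beta$ is not enough for the rate $1/K$.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $\rho\ge\beta$, $\epsilon\le cL\beta$ and $n\ge3\ln(L\beta/\epsilon)$. Every randomized algorithm that solves (1) for all noiseless $L$-Lipschitz blackboxes with $f^\beta$ convex on $\mathbb R^n$ has a budget*
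$$
K\ge c\,\frac{(L\beta/\epsilon)^2}{\ln^6(L\beta/\epsilon)} .
$$

*Proof.* By scaling, assume $L=\beta=1$. Let $m$ be the largest integer with $m^{-3}2^{-m/2}\ge\epsilon$. Then $m$ is large, $m\le n$, and $2^m\ge c\,\epsilon^{-2}\ln^{-6}(1/\epsilon)$. The blackbox depends only on the first $m$ coordinates, so it is described on $\mathbb R^m$.

*Construction.* Let $h=m^{-1/2}$. Draw independent uniform signs $\alpha_q$ for $q\in\{0,1\}^m$, and define
$$
p(x)=\alpha_{q(x)}\min_j\operatorname{dist}(x_j,h\mathbb Z),\qquad q(x)=(\lfloor x_j/h\rfloor\bmod2)_{j\le m}.
$$
The function $p$ is $1$-Lipschitz, bounded by $h/2$, and $2h$-periodic in each coordinate. Its mean is
$$
\bar p=\gamma\,2^{-m/2}\sum_q\alpha_q,\qquad\gamma:=\frac{h\,2^{-m/2}}{2(m+1)} .
$$
By the central limit theorem, the event $\mathcal E=\{\gamma/100\le|\bar p|\le10\gamma\}$ has probability at least $0.98$. With $\Psi(x)=(1+\|x\|^2/m)^{1/2}$ and an absolute constant $C_1$ chosen below, set
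$$
f(x)=\tfrac13\Big(p(x)\,e^{-\|x-e_1\|^2/(2m)}+C_1\gamma\,\Psi(x)\Big).
$$
This function is $1$-Lipschitz for large $m$.

*Convexity of the smoothing.* Put $a=m/(m+1)$. Completing the square gives
$$
3f^1=(\bar p+r)\,\psi+C_1\gamma\,\Psi^1,
$$
where superscripts on functions denote Gaussian smoothings, and
$$
\psi(x)=a^{m/2}e^{-\|x-e_1\|^2/(2(m+1))},\qquad r(x)=p^{\sqrt a}\big(e_1+a(x-e_1)\big)-\bar p .
$$
The Fourier coefficients of $p$ have modulus at most $1$, and $a\ge1/2$. Hence $|r|$, $\|\nabla r\|$ and $\|\nabla^2r\|$ are everywhere at most
$$
\sum_{k\in\mathbb Z^m\setminus\{0\}}\pi^2m\|k\|^2e^{-\pi^2m\|k\|^2/4}\le C\sum_{k\ne0}e^{-2m\|k\|^2}\le Cme^{-2m}\le\frac{\gamma}{m^2}.
$$
Write $d=\|x-e_1\|$. Then $\|\nabla\psi\|\le\psi d/m$ and $\|\nabla^2\psi\|\le\psi\,(1+d^2/m)/m$. On $\mathcal E$, it follows that
$$
\big\|\nabla^2[(\bar p+r)\psi]\big\|\le\frac{C\gamma}m\Big(1+\frac{d^2}m\Big)e^{-d^2/(4m)}\le\frac{C_1\gamma}m\Big(2+\frac{\|x\|^2}m\Big)^{-3/2},
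$$
which fixes $C_1$. The eigenvalues of $\nabla^2\Psi(x)$ lie between $m^{-1}(1+\|x\|^2/m)^{-3/2}$ and $m^{-1}$. By Jensen's inequality,
$$
m^{-1}(2+\|x\|^2/m)^{-3/2}\,I\preceq\nabla^2\Psi^1(x)\preceq m^{-1}I .
$$
Thus $f^1$ is convex on $\mathcal E$.

*A solution reveals the sign of $\bar p$.* On $\mathcal E$, the same bounds show that $f_0=\bar p\,\psi+C_1\gamma\Psi^1$ is convex, with Hessian at most $(2C_1\gamma/m)I$. Its gradient at the origin is $\bar p\,\psi(0)e_1/(m+1)$, whose norm is at least $c\gamma/m$. A short step against this gradient gives
$$\min_{\|x\|\le1}f_0(x)\le f_0(0)-c\gamma/m .$$
By convexity, $f_0(x)\ge f_0(0)$ whenever $\bar p\,x_1\ge0$. Since $|3f^1-f_0|\le\gamma/m^2$, every such point satisfies $\Delta(x)\ge c\gamma/m>m^{-3}2^{-m/2}\ge\epsilon$. An algorithm that solves (1) therefore finds the sign of $\sum_q\alpha_q$ with probability at least $0.98\cdot3/4>0.7$.

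*Counting evaluations.* Each evaluation depends on at most one sign. Suppose that $K\le c2^m$. By adding reads, assume that exactly $K$ distinct signs are read. Let $U$ be their sum, and let $V$ be the sum of the others.

Then $\mathbb E|U|\le\sqrt K$. Conditionally on the seed and on everything observed, $V$ is a sum of $2^m-K$ independent uniform signs. Hence
$$\mathbb P(|V|\le|U|)\le C(\sqrt K+1)2^{-m/2}\le0.1 .$$
On the complementary event, the sign of $U+V$ is that of $V$, which is conditionally uniform. The success probability is thus at most $0.6$, a contradiction. ∎

## 6 Concluding remarks

The evaluation complexity of the convex smoothed subproblem has been determined up to powers of $\Lambda$, in the range $C\le\Lambda\le cn$. At high accuracy and on a large enough ball, the smoothing costs $n^2L\beta/\epsilon$ evaluations, while the noise of Assumption 1 costs $n^2\sigma^2\rho^2/\epsilon^2$. For noiseless convex blackboxes, the exponent $1/3$ of [1] can thus be raised to $1$, and no further in this range. If only $f^\beta$ is convex, no bound that is polynomial in $n$ can have an exponent larger than $1/2$.

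These results count evaluations only. Algorithm 1 uses exact barycenters and very small finite differences, and no claim is made that ZO-Signum attains the same rate. Further work could seek a method with inexpensive iterations, identify the exact logarithmic factors, or treat accuracies that are exponentially small in $n$.

## References

[1] C. Audet, J. Bigeon, R. Couderc, M. Kokkolaras. Sequential stochastic blackbox optimization with zeroth-order gradient estimators. arXiv:2305.19450 (2023).

[2] F. Barthe, D. Cordero-Erausquin. Invariances in variance estimates. *Proc. London Math. Soc.* 106 (2013).

[3] A. Delalande, Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* 172 (2023).

[4] J. C. Duchi, P. L. Bartlett, M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.* 22 (2012).

[5] J. C. Duchi, M. I. Jordan, M. J. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory* 61 (2015).

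[6] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1 (1995).

[7] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10 (1960).

[8] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.* 69 (2007).

[9] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335 (2026).

[10] W. M. Koolen, P. Grünwald, T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. *NeurIPS* (2016).

[11] M. Ledoux. *The Concentration of Measure Phenomenon.* American Mathematical Society (2001).

[12] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. *COLT* (2018).

[13] A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.* 6 (1965).

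[14] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* 30 (2007).

[15] A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745 (2025).

[16] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17 (2017).

[17] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, Springer (1986).

[18] V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes* 59 (1996).

[19] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *J. Mach. Learn. Res.* 18 (2017).

[20] H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558 (2026).
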